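# SOLVING $l_p$ PROBLEMS AND BOUNDED LINEAR PROGRAMS IN $\tilde O((mn+n^\omega)\log(1/\epsilon))$ ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense least-squares problem with $m$ observations and $n$ unknowns can be solved to relative accuracy $\epsilon$ in $\tilde O((mn+n^\omega)\log(1/\epsilon))$ operations, where $\omega$ is an exponent for matrix multiplication. This paper presents a randomized method that attains the same bound for the full-rank, inconsistent problem $\min_x\|A^Tx-b\|_p$, uniformly for $1\le p\le 2$. The bound also holds for each fixed $p>2$, for $p=\infty$, and for feasible linear programs with $n$ equations and $m$ bounded variables, with accuracy $\epsilon$ in both cost and feasibility. For $l_1$ problems and linear programs this replaces the term $n^{2.5}$ in the best earlier bound of this form by $n^\omega$. The weights are changed only $O(\log(m/\epsilon))$ times, and each change is followed by one factorization and a search whose cost is nearly linear in $mn$. Operations are counted in exact real arithmetic, with exponentials and logarithms at unit cost.

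**Key words.** discrete estimation, reweighted least squares, linear programming, complexity, mirror descent, randomized algorithm

**AMS subject classifications.** 65K05, 90C05, 90C25, 68W20

## 1. Introduction.

Fitting a linear model in the $l_p$-norm leads to the problem

$$\min_{x\in\Re^n}\ \psi(x)=\|A^Tx-b\|_p^p, \tag{1.1}$$

where $A\in\Re^{n\times m}$ has rank $n<m$ and $b$ is not in the range of $A^T$. For $p=\infty$ we take $\psi(x)=\|A^Tx-b\|_\infty$. We seek a point with $\psi(x)\le(1+\epsilon)\min\psi$, where $0<\epsilon\le\frac12$. When $p=2$, randomized preconditioning [19] finds one in

$$\tilde O\big((mn+n^\omega)\log(1/\epsilon)\big) \tag{1.2}$$

operations. Up to logarithms, this is the cost of reading a dense $A$ and inverting one $n\times n$ matrix.

For other values of $p$ one usually solves a sequence of weighted least-squares problems. Li [18], building on [8], looked for a single method of this kind that is efficient from $p=2$ down to the linear program at $p=1$. The method of [18] puts dual multipliers into the weights. It never needed more than 21 iterations in the reported tests, but no bound was proved. This raises the question of whether (1.1) can be solved at essentially the cost of least squares, however close $p$ is to one.

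The published bounds on the number of least-squares solves grow like a power of the dimension [2], [11], [15], [16]. Sharing work among the solves gives better operation counts. For fixed $1<p\le2$, sparsification attains (1.2), even with $mn$ replaced by the number of nonzeros, but the bound deteriorates as $p\to1$ [14]. When $m$ is comparable to $n$, linear programs can be solved in matrix multiplication time [7], [21], as can more general fitting problems [17]. For tall matrices, van den Brand et al. obtained $\tilde O(mn+n^3)$ for linear programs [4] and then $\tilde O(mn+n^{2.5})$ for programs with bounded variables and for $l_1$ problems [3], apart from logarithms of the accuracy and the data. We know of no earlier bound of the form (1.2) for these problems.

We prove (1.2) for all $1\le p\le2$, with constants independent of $p$, $A$, and $b$. We also prove it for fixed $p>2$, for $p=\infty$, and for the approximate solution of feasible linear programs with bounded variables. If products with $A$ and $A^T$ cost $\mathcal T\ge m$ operations, $mn+n^\omega$ may be replaced by $n\mathcal T$. The method is randomized. Its answer is always certified by a dual solution, and its cost is bounded with high probability. We count exact real operations, including comparisons, exponentials, logarithms, and uniform random draws. Bit complexity and rounding errors are not analyzed.

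In §2 we show that suitable weights place the solution within $l_1$-distance $O(m)$ of the current residuals and multipliers. In §3 we replace the line search by a search that covers this distance without changing the weights. Convergence is proved in §4, and operations are counted in §5.

Several ingredients come from earlier work. The recent preprint [21] applies mirror descent to a fixed-point form of the central path equations, and the use of mirror descent in place of Newton steps should be credited to it. Our direction is of the kind used in projective splitting [10], and the hyperbolic mirror map is from [12]. Sampled updates are familiar from matrix games [5], [13]. Lazy updates on dyadic intervals, trees of sketches, and rejection sampling have been used in interior-point methods [3], [4], [9]. What is new here is a search in which one potential function bounds both the error and the number of coordinate updates, each of which costs only $\tilde O(n)$ operations.

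We close with notation. The symbol $\tilde O$ hides a fixed power of $\log m$, and $\omega>2$ is any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The residual is $r=A^Tx-b$, and $\|\cdot\|$ is the 2-norm. Products, quotients, and functions of vectors are taken componentwise. The conjugate of a convex function $f$ is $f^*$, and optimal quantities carry the superscript $\star$. We write

$$[f]_\alpha(r)=\tfrac12\big(f(r+\alpha)+f(r-\alpha)\big).$$

This expression is jointly convex in $(r,\alpha)$ and nondecreasing in $\alpha\ge0$.

## 2. Weights and the duality gap.

We treat the more general problem

$$\min_x\ F(x)=\sum_{i=1}^m f_i(r_i), \tag{2.1}$$

where each $f_i$ is a closed proper convex function of one variable. For finite $p$, problem (1.1) corresponds to $f_i(r)=|r|^p/p$.

For one such function $f$, a *box* is a quadruple $(r,\lambda,\alpha,\beta)$ with center $(r,\lambda)$ and half-widths $\alpha,\beta>0$. Its *gap* is

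$$\gamma=[f]_\alpha(r)+[f^*]_\beta(\lambda)-r\lambda\ \ge0 .$$

An iterate $(x,\lambda,\alpha,\beta)$ supplies one box for each $f_i$. Let $\Gamma$ be the sum of their gaps. We call the iterate *$\mu$-centered* if

$$A\lambda=0,\qquad \alpha_i\beta_i=\mu\quad(1\le i\le m),\qquad \Gamma\le320\,m\mu. \tag{2.2}$$

The numbers $1/\alpha_i$ will be the least-squares weights.

If (2.2) holds, then $r_i$ and $\lambda_i$ are interior to the domains of $f_i$ and $f_i^*$. Fenchel's duality theorem [20, §31] therefore gives a minimizer $x^\star$ and multipliers with $A\lambda^\star=0$ and $\lambda_i^\star\in\partial f_i(r_i^\star)$. Fix these, and define the nonnegative convex functions

$$\phi_i(r)=f_i(r)+f_i^*(\lambda_i^\star)-r\lambda_i^\star,\qquad \chi_i(\lambda)=f_i^*(\lambda)+f_i(r_i^\star)-r_i^\star\lambda .$$

Every box for $f_i$ satisfies

$$[\phi_i]_\alpha(r)+[\chi_i]_\beta(\lambda)=\gamma+(r-r_i^\star)(\lambda-\lambda_i^\star). \tag{2.3}$$

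If $A\lambda=0$, then $(r-r^\star)^T(\lambda-\lambda^\star)=0$, and hence

$$\Gamma=\sum_i\big([\phi_i]_{\alpha_i}(r_i)+[\chi_i]_{\beta_i}(\lambda_i)\big). \tag{2.4}$$

LEMMA 2.1. *A $\mu$-centered iterate satisfies $F(x)-F(x^\star)\le\Gamma$ and*

$$\|(r^\star-r)/\alpha\|_1+\|(\lambda^\star-\lambda)/\beta\|_1\le960\,m .$$

*Proof.* The first claim follows from (2.4), because $F(x)-F(x^\star)=\sum_i\phi_i(r_i)$. By Fenchel's inequality,

$$\phi_i(r_i)+\chi_i(\lambda_i\pm\beta_i)\ge(r_i-r_i^\star)(\lambda_i-\lambda_i^\star)\pm\beta_i(r_i-r_i^\star).$$

The left side is at most $[\phi_i]_{\alpha_i}(r_i)+2[\chi_i]_{\beta_i}(\lambda_i)$. Choose the sign that makes the last term nonnegative and sum over $i$. Adding the corresponding inequality with residuals and multipliers exchanged gives

$$\sum_i\big(\beta_i|r_i-r_i^\star|+\alpha_i|\lambda_i-\lambda_i^\star|\big)\le3\Gamma .$$

Now divide by $\mu$. □

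Apart from evaluating $\Gamma$, the method uses the functions $f_i$ only through the following *scalar problem*. Given a box with $\alpha\beta=\mu$ and finite gap $\gamma$, and given $s\in\Re$, find a second box with

$$\frac{\tilde r-r}{\alpha}+\frac{\tilde\lambda-\lambda}{\beta}=s,\qquad \tilde\alpha\tilde\beta\ge\mu,\qquad \tilde\gamma\le6\mu. \tag{2.5}$$

LEMMA 2.2. *The scalar problem has a solution for every finite convex $f$. If $f(r)=|r|^p/p$ and $1\le p<\infty$, a solution can be found in $O(\log H)$ operations, where $H=2+|s|+\gamma/\mu$ and the constant is independent of $p$.*

*Proof.* Suppose that to each $\rho\in\Re$ we attach a box $(\rho,\ell(\rho),a(\rho),c(\rho))$ with $ac=\mu$ and gap at most $5\mu$, and that $\ell$ is nondecreasing. Bisection finds $\rho_1<\rho_2$ such that the two centers lie on opposite sides of the line in (2.5), or on it, and

$$(\rho_2-\rho_1)\big(\ell(\rho_2)-\ell(\rho_1)\big)\le4\mu. \tag{2.6}$$

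Take the convex combination of the two boxes whose center is on the line. Its half-widths have product at least $\mu$. By convexity, its gap exceeds $5\mu$ by at most one quarter of the left side of (2.6). It therefore solves (2.5).

For a finite $f$, put

$$\ell_\pm(\rho)=\pm\inf_{t>0}\frac{f(\rho\pm t)-f(\rho)+4\mu}{t}.$$

These nondecreasing functions are the endpoints of the interval $\{\ell: f(\rho)+f^*(\ell)-\rho\ell\le4\mu\}$. The interval has positive length because the domain of $f^*$ does. Let $\ell$ be its midpoint, $c$ its half-length, and $a=\mu/c$. For $t<a$ the quotient defining $\ell_+$ is at least $\ell_-+4c=\ell_++2c$. The infimum may thus be restricted to $t\ge a$, and convexity gives $f(\rho+a)-f(\rho)\le a\ell_+$. Similarly, $f(\rho-a)-f(\rho)\le-a\ell_-$. Hence $[f]_a(\rho)-f(\rho)\le\mu$, and the gap is at most $5\mu$.

For $f(r)=|r|^p/p$ we use explicit boxes. The scalar problem is symmetric in $f$ and $f^*$, so we may assume $p\le2$. By homogeneity we may assume $\mu=\frac12$. For $|\rho|\le1$ take $(\rho,\rho/2,1,\frac12)$, whose gap is at most $\frac12f(2)+\frac12f^*(1)\le\frac54$. For $\rho\ge1$ take

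$$g=\rho^{p-1},\quad \theta=\max\{\rho^{-p},\sqrt{(p-1)\rho^{-p}}\},\quad c=\tfrac12g\theta,\quad \ell=g-c,\quad a=\frac1{g\theta},$$

and extend to $\rho\le-1$ by symmetry. Note that $\theta\le1$ and $a\le\rho$. The binomial coefficients $\binom p{2j}$ are nonnegative, and their sum over $j\ge1$ is $2^{p-1}-1\le p-1$. Thus

$$[f]_a(\rho)-f(\rho)\le(p-1)\rho^{p-2}a^2\le1 .$$

Fenchel's inequality is an equality at $(\rho,g)$, while

$$f(\rho)+f^*(g-g\theta)-\rho(g-g\theta)\le\rho^p\min\Big\{\theta,\frac{\theta^2}{2(p-1)}\Big\}\le1 .$$

The first bound in the minimum follows from $f^*(g-g\theta)\le f^*(g)$. The second, used only for $p>1$, follows from Taylor's theorem. All these boxes therefore have gap at most $3\mu$.

The functions $a$ and $\ell$ are continuous and piecewise smooth, with $|a'|\le1$ and $0\le\ell'\le3/(2a^2)$. Let the curve of centers meet the line at $\rho_0$. Then (2.6) holds as soon as the bracket has length at most $a(\rho_0)/2$.

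It remains to bound $\rho_0$ and $a(\rho_0)$. Put $u=(\rho_0-r)/\alpha$. Fenchel's inequality gives $[f]_\alpha(r)+[f^*]_c(\ell)\ge r\ell+\alpha c$, and likewise with the two boxes exchanged. Adding these at $\rho_0$ and dividing by $\mu$, we obtain

$$0<\alpha/a(\rho_0)\le\gamma/\mu+3+u(s-u).$$

Consequently $|u|\le2H$ and $a(\rho_0)\ge\alpha/(2H^2)$. Bisection from $[r-2H\alpha,r+2H\alpha]$ ends after $O(\log H)$ steps. □

From now on we fix a deterministic rule for solving the scalar problem for each $f_i$.

## 3. A new algorithm.

Let $(x,\lambda,\alpha,\beta)$ be $\mu$-centered. Our aim is a $(\mu/2)$-centered iterate. We write trial residuals and multipliers as $r+\alpha u$ and $\lambda+\beta v$, and we let $C=\operatorname{diag}(\alpha)^{-1}A^T$ be the weighted matrix.

We use the following result on sparse embeddings [6], [19]. One can draw an $N\times m$ matrix $S$, with $N=O(n\log 2n)$ and with $\sigma^2=O(\log 2n)$ nonzeros $\pm1/\sigma$ in each column, such that for any fixed $C$ of rank $n$, with probability at least $0.9$,

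$$\|SCy\|\ge\tfrac12\|Cy\|\quad\text{for all }y\in\Re^n. \tag{3.1}$$

Each column of $S$ has 1-norm $\sigma$. If $N>m$, we instead take $S=I$, $N=m$, and $\sigma=1$. When $SC$ has rank $n$, define

$$M=C(SC)^\dagger ,$$

where $\dagger$ denotes the pseudoinverse. Then $M$ has the same range as $C$, $MSC=C$, and $MSM=M$. Under (3.1), $\|M\|\le2$. The two factors of $M$ cost $\tilde O(mn+n^\omega)$ operations. *They are never multiplied together.*

The search works with vectors $w=(u,v,z)\in\Re^m\times\Re^m\times\Re^N$. The solution is represented by

$$u^\star=(r^\star-r)/\alpha,\qquad v^\star=(\lambda^\star-\lambda)/\beta,\qquad z^\star=Su^\star .$$

We have $u^\star=Mz^\star$ and $M^T(v^\star+\lambda/\beta)=0$. By Lemma 2.1,

$$\|w^\star\|_1\le W:=960(1+\sigma)m. \tag{3.2}$$

Given $w$, solve the $i$th scalar problem with $s=u_i+v_i$ for each $i$. Write the resulting boxes as $(r+\alpha\tilde u,\ \lambda+\beta\tilde v,\ \tilde\alpha,\ \tilde\beta)$. Define the error vector $R(w)=(R_u,R_v,R_z)$ by

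$$R_u=u-\tilde u=\tilde v-v,\qquad R_v=u-Mz,\qquad R_z=M^T(v+\lambda/\beta).$$

Its three parts measure the errors in the relation between residuals and multipliers, in primal feasibility, and in dual feasibility. We move against the direction

$$d(w)=(d_u,d_v,d_z)=BR(w),\qquad B=\begin{bmatrix}I&I&0\\-I&I&M\\0&-M^T&I\end{bmatrix}.$$

Under (3.1), $\|B\|\le\sqrt2+\|M\|\le4$. For the analysis, put

$$\Theta(w)=6m+(\tilde u-u^\star)^T(\tilde v-v^\star).$$

By (2.3) and (2.5),

$$0\le\sum_i\big([\phi_i]_{\tilde\alpha_i}(r_i+\alpha_i\tilde u_i)+[\chi_i]_{\tilde\beta_i}(\lambda_i+\beta_i\tilde v_i)\big)\le\mu\,\Theta(w). \tag{3.3}$$

LEMMA 3.1. *For every $w$,*

$$(w-w^\star)^Td(w)=\|R(w)\|^2+\Theta(w)-6m .$$

*Proof.* Write $w-w^\star=(\Delta u,\Delta v,\Delta z)$. Then $R_v=\Delta u-M\Delta z$ and $R_z=M^T\Delta v$. The left side equals

$$R_u^T(\Delta u-\Delta v)+\|R_v\|^2+\|R_z\|^2+\big(R_v^T\Delta v+R_z^T\Delta z\big),$$

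and the last parenthesis equals $\Delta u^T\Delta v$. On the other hand,

$$\Theta-6m=(\Delta u-R_u)^T(\Delta v+R_u)=\Delta u^T\Delta v+R_u^T(\Delta u-\Delta v)-\|R_u\|^2.\qquad\square$$

The search will produce a finite list of points $w$. No single point has to be accurate, since only averages are used. Let $\langle\cdot\rangle$ denote the average over the list, and put

$$\hat u=M\langle z-R_z\rangle,\qquad \hat v=\langle v-R_v-S^Td_z\rangle .$$

The candidate for the next iterate is

$$\begin{aligned}x^+&=x+\tfrac78(SC)^\dagger\langle z-R_z\rangle,&\lambda^+&=\lambda+\tfrac78\beta\hat v,\\ \alpha^+&=\tfrac78\langle\tilde\alpha\rangle,&\beta^+&=\mu/(2\alpha^+).\end{aligned} \tag{3.4}$$

LEMMA 3.2. *The candidate* (3.4) *is $(\mu/2)$-centered provided that*

$$\|\langle d\rangle\|_\infty\le\frac1{8(1+\sigma)}\quad\text{and}\quad\langle\Theta\rangle\le80\,m. \tag{3.5}$$

*Proof.* We have $d_z=M^T(v-R_v+\lambda/\beta)$, so $MSM=M$ gives $M^TS^Td_z=d_z$. It follows that $M^T(\hat v+\lambda/\beta)=0$, that is, $A(\lambda+\beta\hat v)=0$. Hence $A\lambda^+=0$.

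The definitions give

$$\langle\tilde u\rangle-\hat u=\langle d_v\rangle,\qquad \langle\tilde v\rangle-\hat v=\langle d_u\rangle+S^T\langle d_z\rangle .$$

By (3.5), both vectors have $\infty$-norm at most $\frac18$. The new residual is $r^+=r+\frac78\alpha\hat u$, and so

$$r^+\pm\alpha^+=\tfrac78\langle r+\alpha\tilde u\pm\tilde\alpha\rangle+\tfrac18\big(r-7\alpha\langle d_v\rangle\big).$$

The $i$th component of the last parenthesis lies in $[r_i-\alpha_i,r_i+\alpha_i]$, where $\phi_i\le2[\phi_i]_{\alpha_i}(r_i)$. By convexity and nonnegativity,

$$[\phi_i]_{\alpha_i^+}(r_i^+)\le\big\langle[\phi_i]_{\tilde\alpha_i}(r_i+\alpha_i\tilde u_i)\big\rangle+\tfrac14[\phi_i]_{\alpha_i}(r_i).$$

The Cauchy–Schwarz inequality gives $\langle\tilde\alpha_i\rangle\langle\tilde\beta_i\rangle\ge\mu$, whence $\beta_i^+\le\frac78\langle\tilde\beta_i\rangle$. The same estimate therefore holds for $\chi_i$. Summing and using (2.4) and (3.3), we obtain

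$$\Gamma^+\le\mu\langle\Theta\rangle+\tfrac14\Gamma\le160\,m\mu=320\,m(\mu/2).\qquad\square$$

To see how (3.5) can be achieved, consider the flow $\dot\zeta=-d(w)$ with $w=\sinh\zeta$ and $\zeta(0)=0$. Lemma 3.1 controls the derivative of $\sum_j(\cosh\zeta_j-w_j^\star\zeta_j)$. Together with (3.2), this keeps $\sum_j\cosh\zeta_j$ at $\tilde O(m)$ for a polylogarithmic time $T$. Thus $\|\zeta(T)\|_\infty=O(\log m)$, and the average of $d$, which is $-\zeta(T)/T$, is small in *every* component.

The procedure in Fig. 1 simulates this flow while changing few components at a time. Let $T$ be the least power of two for which, with $Z=320\,mT$,

$$mT\ge3m+W\log(4W),\qquad T\ge16(1+\sigma)\log(4Z). \tag{3.6}$$

Let $\eta=m/(128Z)$, let $h$ be the largest power of two not exceeding $1/(128Z)$, and write $T/h=2^J$. Then $T$, $1/\eta$, and $J$ are $\tilde O(1)$, while $Z$ and $2^J$ are $\tilde O(m)$. A *block of level $l$* is an interval $[t',t]\subset[0,2^J]$ such that $t-t'=2^l$ and $2^l$ divides $t'$, where $0\le l\le J$.

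---

*Given* a centered iterate and the factors of $M$, set $t=0$ and $y^0=\hat\zeta^0=0\in\Re^{2m+N}$. Throughout,

$$\zeta^t=-By^t,\qquad w^t=\sinh\hat\zeta^t,\qquad \kappa^t=\cosh\hat\zeta^t,\qquad R^t=R(w^t).$$

**Step 1.** If $\sum_j\kappa_j^t>Z$, report failure. Otherwise, if $t=2^J$, return the list $w^0,\dots,w^{t-1}$.

**Step 2.** Let $\nu_j=(1+(R_j^t)^2)/\eta$. Draw independent Poisson variables $\pi_j$ with means $h\nu_j$, and set

$$y_j^{t+1}\leftarrow y_j^t+\pi_jR_j^t/\nu_j\quad\text{for all }j,\qquad t\leftarrow t+1.$$

**Step 3.** *Refresh* index $j$, by setting $\hat\zeta_j^t\leftarrow\zeta_j^t$, if some block $[t',t]$ ending at $t$ satisfies

$$\text{(a)}\quad\kappa_j^{t'}h(t-t')\ge1\qquad\text{or}\qquad\text{(b)}\quad\kappa_j^{t'}(\zeta_j^t-\zeta_j^{t'})^2\ge\eta/(2J)^2 .$$

For all other $j$, set $\hat\zeta_j^t\leftarrow\hat\zeta_j^{t-1}$. Go to Step 1.

FIG. 1. *Search procedure.*

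---

*Remark.* The vectors $\zeta^t$ and $R^t$ define the procedure but are never formed in full, and the list is not stored. The implementation is given in §5. The complete method is stated in Fig. 2.

---

*Given* a $\mu$-centered iterate $(x,\lambda,\alpha,\beta)$.

**Step 1.** Draw $S$ and compute $(SC)^\dagger$. If $SC$ is rank deficient, repeat this step.

**Step 2.** Run the search, with the limit on work specified in Lemma 5.2. If it fails or reaches the limit, go to Step 1.

**Step 3.** Compute (3.4). If the candidate is $(\mu/2)$-centered, accept it and set $\mu\leftarrow\mu/2$. Go to Step 1.

FIG. 2. *The new algorithm.*

---

Each draw of $S$ begins an *attempt*. The test in Step 3 does not involve the unknown solution, so every accepted iterate is centered regardless of the random choices.

## 4. Convergence properties.

In this section we assume (3.1) and analyze Fig. 1 without a limit on work. Let $\tau\le2^J$ be the step at which it stops. We first compare $\zeta^t$ with its stored copy.

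LEMMA 4.1. *For $t\le\tau$ and every $j$,*

$$\tfrac12\kappa_j^t\le\cosh\zeta_j^t\le2\kappa_j^t,\qquad |\sinh\zeta_j^t-w_j^t|\le2\sqrt{\eta\kappa_j^t}.$$

*Proof.* Let $t_0\le t$ be the last step at which $j$ was refreshed, or zero if there is none. Then $\kappa_j$ is constant on $[t_0,t]$, and this interval can be partitioned into at most $2J$ blocks. Condition (b) failed on each of them. Hence

$$|\zeta_j^t-\hat\zeta_j^t|\le\sqrt{\eta/\kappa_j^t}\le\tfrac12 .$$

The function $\cosh$ varies by a factor less than two on an interval of length $\frac12$, and both claims follow. □

Define the potential

$$D(\zeta)=W\log(4W)+\sum_j\big(\cosh\zeta_j-w_j^\star\zeta_j\big).$$

For $0<c\le W$ and real $s$, we have $e^s/4-cs\ge c-c\log(4c)\ge-c\log(4W)$. Thus (3.2) and (3.6) imply

$$D(\zeta)\ge\tfrac12\sum_j\cosh\zeta_j,\qquad D(0)\le mT. \tag{4.1}$$

The next estimate yields both convergence and the bound on work.

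LEMMA 4.2. *The search satisfies*

$$\mathbb E\Big[D(\zeta^\tau)+h\sum_{t<\tau}\big(\tfrac12\|R^t\|^2+\Theta(w^t)\big)\Big]\le8mT. \tag{4.2}$$

*Proof.* Condition on the history up to a step $t<\tau$, write $\mathbb E_t$ for the conditional expectation, and drop the superscript $t$. We have $\|w\|_1\le\sum_j\kappa_j\le Z$ and $\|w^\star\|_1\le Z$. Since $\Theta\ge0$, Lemma 3.1 gives $\|R\|^2\le8Z\|R\|+6m$. Hence $\|R\|\le9Z$ and $h\|d\|\le9/32$.

Write $\zeta^{t+1}=\zeta-hd+\xi$, where

$$\xi_j=-\sum_iB_{ji}(\pi_i-h\nu_i)R_i/\nu_i .$$

The noise $\xi$ has mean zero. We have $R_i^2/\nu_i\le\eta$, $\sum_iB_{ji}^2\le16$, and $|B_{ji}R_i/\nu_i|\le2\eta\le1$. The Poisson moment generating function and the inequality $e^s\le1+s+s^2$ for $|s|\le1$ give

$$\mathbb E_t\,\xi_j^2\le16h\eta,\qquad \mathbb E_t\,e^{\pm\xi_j}\le e^{16h\eta}. \tag{4.3}$$

Therefore $\mathbb E_t\cosh\zeta_j^{t+1}\le e^{16h\eta}\cosh(\zeta_j-hd_j)$. The same elementary inequality gives

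$$\cosh(\zeta_j-hd_j)\le\cosh\zeta_j-hd_j\sinh\zeta_j+h^2d_j^2\cosh\zeta_j .$$

It follows that

$$\begin{aligned}\mathbb E_tD(\zeta^{t+1})-D(\zeta)\le{}&-h\,d^T(w-w^\star)+h\|d\|\,\|\sinh\zeta-w\|\\&+h^2\sum_jd_j^2\cosh\zeta_j+(e^{16h\eta}-1)\sum_j\cosh(\zeta_j-hd_j).\end{aligned}$$

By Lemma 3.1, the first term on the right is $-h(\|R\|^2+\Theta-6m)$. We bound the others by Lemma 4.1. The second is at most

$$8h\|R\|\sqrt{\eta Z}\le\tfrac14h\|R\|^2+64h\eta Z .$$

The third is at most $32h^2Z\|R\|^2\le\frac14h\|R\|^2$. The fourth is at most $17h\eta\cdot e^{9/32}\cdot2Z\le64h\eta Z$. Since $128\eta Z=m$,

$$\mathbb E_tD(\zeta^{t+1})-D(\zeta)\le-h\big(\tfrac12\|R\|^2+\Theta\big)+7hm .$$

Sum over $t<\tau$ and use $h\tau\le T$ and (4.1). □

THEOREM 4.3. *Assume* (3.1). *With probability at least $0.7$, the search returns a list for which* (3.4) *is $(\mu/2)$-centered.*

*Proof.* All terms in (4.2) are nonnegative. If the search reports failure, then Lemma 4.1 and (4.1) give $D(\zeta^\tau)>Z/4=80mT$. By Markov's inequality this has probability at most $0.1$. Likewise, $h\sum_{t<\tau}\Theta(w^t)>80mT$ has probability at most $0.1$.

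By (4.3), $\mathbb E\exp(\pm\sum_{t<\tau}\xi_j^t)\le e^{16\eta T}\le2$. There are at most $3m$ indices, so

$$\Big\|\sum_{t<\tau}\xi^t\Big\|_\infty\le\log(4Z)$$

except with probability at most $3m/Z<0.1$.

Outside these three events, $\tau=2^J$ and $\langle\Theta\rangle\le80m$. Moreover, $\cosh\zeta_j^\tau\le2Z$, so that $\|\zeta^\tau\|_\infty\le\log(4Z)$. Since $T\langle d\rangle=\sum_{t<\tau}\xi^t-\zeta^\tau$, condition (3.6) yields

$$\|\langle d\rangle\|_\infty\le\frac{2\log(4Z)}{T}\le\frac1{8(1+\sigma)} .$$

Lemma 3.2 completes the proof. □

## 5. Operation counts.

We first bound the number of changes made by the search. For a block $I=[t',t]$ with $t\le\tau$, let

$$X_I=\sum_{j:\ \kappa_j^{t'}h(t-t')<1}\kappa_j^{t'}(\zeta_j^t-\zeta_j^{t'})^2 .$$

LEMMA 5.1. *Assume* (3.1). *Each of the following has expectation $\tilde O(m)$: the sum of all Poisson means in Step 2 of the search, the sum $\sum_IX_I$, and the number of refreshes.*

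*Proof.* By (4.2),

$$\mathbb E\Big[h\sum_{t<\tau}\|R^t\|^2\Big]\le16mT. \tag{5.1}$$

The Poisson means therefore have expected sum at most $19mT/\eta$.

For an index $j$ occurring in $X_I$, the Cauchy–Schwarz inequality and $\kappa_j^{t'}h(t-t')<1$ give

$$\kappa_j^{t'}(\zeta_j^t-\zeta_j^{t'})^2\le2h\sum_{s=t'}^{t-1}(d_j^s)^2+2\kappa_j^{t'}\Big(\sum_{s=t'}^{t-1}\xi_j^s\Big)^2 .$$

Set $\xi^s=0$ for $s\ge\tau$. Given the history up to $t'<\tau$, the last term, summed over all $j$, has expectation at most $32\eta Zh(t-t')$ by (4.3). Blocks of one level do not overlap. By (5.1), their total contribution to $\mathbb E\sum_IX_I$ is at most $512mT+32\eta ZT\le513mT$. There are $J+1$ levels.

At most $Zh(t-t')$ indices satisfy (a) on $I$, which gives at most $ZT$ per level. At most $(2J)^2X_I/\eta$ further indices satisfy (b). □

Next we show that these changes can be found without examining every index.

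LEMMA 5.2. *Let $M=UV^T$ be given through factors with $n$ columns. The search, including the computation of the averages in* (3.4), *can be implemented with a limit of $\tilde O(mn)$ operations and $\tilde O(m)$ scalar problems. Under* (3.1), *the implementation can be coupled with Fig.* 1 *so that their outcomes agree with probability at least $0.8$.*

*Proof.* We store $y$, $w$, $\kappa$, and the solutions of the scalar problems. The $i$th scalar problem is solved again only when $u_i$ or $v_i$ has changed and the test in Step 1 has been passed. Partitioning $y$ like $w$, we also maintain the four $n$-vectors

$$V^Tz,\qquad U^T(v+\lambda/\beta),\qquad V^Ty_z,\qquad U^Ty_v .$$

Changing a component of $w$ or $y$ then costs $O(n)$, as does evaluating a component of $R$ or $\zeta$. Averages of stored components are accumulated by recording when they last changed. The remaining averages are affine functions of these and are computed at the end in $O(mn)$ operations.

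Steps 2 and 3 require two kinds of query about a vector $q$.

(i) For $q=\sqrt{h/\eta}\,R^t$, draw independent Poisson variables with means $q_j^2$ and report the nonzero ones. The remaining mean $h/\eta$ per index is supplied by uniform sampling.

(ii) For a block $I=[t',t]$, list all $j$ with $q_j^2\ge1$. Here $q_j=0$ if (a) holds, and otherwise

$$q_j=2J\sqrt{\kappa_j^{t'}/\eta}\ (\zeta_j^t-\zeta_j^{t'}).$$

The indices satisfying (a) are kept in a separate list for each level.

In both cases $q=Eg$, where $E$ has at most $3m$ rows and $2n+1$ columns. The vector $g$ consists of two of the maintained vectors, or their increments since $t'$, followed by a one. Row $j$ of $E$ contains a multiple of a row of $U$ or $V$ and an explicitly stored scalar. We keep one matrix $E$ for (i) and one for each level in (ii).

At the end of a block, the matrix and the list for its level need attention only at indices affected by a change of $y$ or a refresh during that block. Thus each change of a component of $y$, and each refresh, causes $O(J)$ row replacements in total.

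To answer queries, place the rows at the leaves of a binary tree of depth $L=\lceil\log_23m\rceil$. Draw a matrix $G$ with $k=O(\log^3m)$ rows and independent entries $\pm k^{-1/2}$. At a node with leaf set $\mathcal N$, store $\sum_{j\in\mathcal N}G_{:j}E_{j:}$. Initialization costs $\tilde O(mn)$, and a row replacement costs $\tilde O(n)$. In $\tilde O(n)$ operations, a node provides the estimate

$$\Big\|\sum_{j\in\mathcal N}G_{:j}q_j\Big\|^2\quad\text{of}\quad\sum_{j\in\mathcal N}q_j^2 .$$

For fixed $q$ and $0<\theta<1$, its relative error exceeds $\theta$ with probability at most $2\exp(-k\theta^2/12)$ [1]. Call a query *accurate* if every node has relative error at most $\theta=1/(10L)$.

For an accurate query of type (ii), descend only into nodes with estimate at least $\frac12$, and evaluate the leaves reached exactly. This returns the correct list after visiting $O(L(1+\|q\|^2))$ nodes.

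For an accurate query of type (i), start a Poisson number of walks from the root, with mean twice the root's estimate. Each walk chooses children in proportion to their estimates. The numbers arriving at the leaves are independent Poisson variables, with means

$$\bar\nu_j\ge2(1-\theta)\Big(\frac{1-\theta}{1+\theta}\Big)^Lq_j^2\ge q_j^2 .$$

A walk computes $\bar\nu_j$ on its way to leaf $j$. We evaluate $q_j$ and retain the arrival with probability $q_j^2/\bar\nu_j$. The retained counts have exactly the required distribution, and the expected number of nodes visited is $O(L(1+\|q\|^2))$.

Given $G$ and the past, an accurate query thus has the transition law prescribed by Fig. 1, which does not depend on $G$. We may therefore couple the implementation with a run of Fig. 1 that is independent of $G$, so that they agree until the first inaccurate query. That run makes at most $3\cdot2^J=\tilde O(m)$ queries. With a sufficiently large constant in $k$, a union bound shows that all are accurate with probability at least $0.9$.

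By Lemma 5.1, the expected number of updates, row replacements, and node visits before the first inaccurate query is $\tilde O(m)$. Each costs $\tilde O(n)$ operations and at most one scalar problem. Set the limit at ten times this bound. The probability of reaching it before an inaccurate query occurs is at most $0.1$. □

THEOREM 5.3. *Let $A$ have rank $n$, and let a $\mu$-centered iterate for* (2.1) *be given. Assume that routines are available for solving the scalar problems and for evaluating $f_i$ and $f_i^*$. Each attempt in Fig.* 2 *uses $\tilde O(mn+n^\omega)$ operations and $\tilde O(m)$ calls to these routines. Whatever the preceding history, it is accepted with probability at least $0.45$. After $k$ accepted attempts,*

$$F(x)-F(x^\star)\le\Gamma\le320\,m\mu\,2^{-k}.$$

*With probability at least $1-1/(2m)$, this takes $O(k+\log m)$ attempts.*

*Proof.* Forming $SC$ costs $\tilde O(mn)$. Its pseudoinverse is obtained from the normal equations in $O(Nn^{\omega-1})$ operations. Apply Lemma 5.2 with $U=C$ and $V^T=(SC)^\dagger$. The acceptance test needs $O(mn)$ operations and $O(m)$ function values. By (3.1), Theorem 4.3, and Lemma 5.2, the probability of acceptance is at least $0.9(0.7-0.2)$. The remaining claims follow from Lemma 2.1 and Chernoff's inequality. □

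We can now prove the main result.

THEOREM 5.4. *Let $A$ have rank $n<m$, let $b\notin\operatorname{range}(A^T)$, and let $0<\epsilon\le\frac12$. For $1\le p<\infty$, the algorithm, started and stopped as below, returns a point with $\psi(x)\le(1+\epsilon)\min\psi$. With probability at least $1-1/m$, it uses*

$$O\big(p\log(pm)+\log(1/\epsilon)\big)$$

*attempts of $\tilde O(mn+n^\omega)$ operations each, after an initialization costing $\tilde O(mn+n^\omega)$. All constants are independent of $p$, $A$, and $b$. For $p=\infty$ the same holds with $O(\log(m/\epsilon))$ attempts. In particular,* (1.2) *holds uniformly for $1\le p\le2$.*

*Proof.* Draw an embedding for $C=A^T$ and put $x^0=(SA^T)^\dagger Sb$. If (3.1) holds, then $r^0=(I-MS)r^\star$. Since $\|S\|\le\sqrt m$,

$$\|r^0\|_\infty\le\|r^0\|\le3\sqrt m\,\|r^\star\|\le3m\|r^\star\|_\infty .$$

Among $O(\log m)$ draws, keep the one with the smallest $\|r^0\|_\infty$. Then $\|r^0\|_\infty\le3m\|r^\star\|_\infty$ with probability at least $1-1/(2m)$.

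Let $p<\infty$. Take $\lambda=0$, $\alpha_i=a:=p\|r^0\|_\infty$, and $\beta_i=a^{p-1}$, so that $\mu=a^p$. Each gap is at most $(1+1/p)^pa^p/p+a^p\le4\mu$. The iterate is thus centered, and $\mu\le(3pm)^p\min\psi$.

Stop when $\Gamma\le\epsilon F(x)/2$. By Lemma 2.1, this guarantees the required accuracy. The test is passed once $\mu\le\epsilon\min\psi/(640pm)$, so Theorem 5.3 gives the stated number of attempts. Every scalar problem that arises has $|s|\le Z$ and $\gamma/\mu\le320m$. By Lemma 2.2, it costs $O(\log m)$ operations.

For $p=\infty$, introduce a variable $x_0$ and the $2m$ residuals $x_0\pm r_i$. The enlarged matrix has rank $n+1$. Use $f(\rho)=\rho$ for $\rho\ge0$ and $f(\rho)=+\infty$ otherwise. Then $F=2mx_0$ on its domain $x_0\ge\|r\|_\infty$, and $f^*$ vanishes on $(-\infty,1]$. The boxes $(\rho,\,1-\mu/\rho,\,\rho,\,\mu/\rho)$ with $\rho>0$ have gap $\mu$, so the scalar problem reduces to a quadratic equation. Start from $x^0$ with $x_0=2\|r^0\|_\infty$, $\lambda=0$, $\alpha_i=\|r^0\|_\infty$, and $\beta_i=1$. Each gap is at most $3\mu$, and the same stopping test and argument apply. □

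COROLLARY 5.5. *Let $A$ have rank $n$, let $c\ne0$ and $0<\epsilon\le\frac12$, and suppose that the linear program*

$$\min\{c^T\lambda:\ A\lambda=a,\ \|\lambda\|_\infty\le1\}$$

*is feasible, with optimal value $c^\star$. With probability at least $1-1/m$, the number of operations* (1.2) *suffices to find $\lambda$ such that*

$$\|\lambda\|_\infty\le1,\qquad c^T\lambda\le c^\star+\epsilon\|c\|_1,\qquad A\lambda=\lambda_0a\ \text{ with }\ 1-\epsilon\le\lambda_0\le1 .$$

*Proof.* Put $\Omega=3\|c\|_1/\epsilon$, and consider the $l_1$ problem with matrix $[A,-a]$ and right-hand side $(c,-\Omega)$. Its dual minimizes $c^T\lambda-\Omega\lambda_0$ subject to $A\lambda=\lambda_0a$ and $\|(\lambda,\lambda_0)\|_\infty\le1$. The iterate with $x=0$, zero multipliers, $\alpha_i=\Omega$, and $\beta_i=1$ is $\Omega$-centered.

After $O(\log(m/\epsilon))$ accepted attempts, $\Gamma\le\epsilon\|c\|_1$. The multipliers are dual feasible and $\Gamma$ bounds the duality gap. Comparison with an optimal solution of the program, extended by $\lambda_0=1$, gives

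$$c^T\lambda+\Omega(1-\lambda_0)\le c^\star+\epsilon\|c\|_1 .$$

This proves the bound on the cost. It also gives $\Omega(1-\lambda_0)\le3\|c\|_1$, that is, $\lambda_0\ge1-\epsilon$. □

Arbitrary finite bounds reduce to this form by an affine change of variables. Finally, for sparse or structured matrices the dense factorization can be avoided.

COROLLARY 5.6. *Suppose that a product of $A$ or $A^T$ with a vector costs at most $\mathcal T\ge m$ operations. Then Theorems* 5.3 *and* 5.4 *and Corollary* 5.5 *hold, for a variant of the algorithm, with $n\mathcal T$ in place of $mn+n^\omega$.*

*Proof.* Take $S=I$. Let $Y$ be diagonal with independent entries uniform on $[1,2]$. The discriminant of the characteristic polynomial of $YC^TCY$ is a polynomial in these entries. It is not identically zero, since sufficiently rapidly decreasing diagonal entries give distinct eigenvalues. Thus $YC^TCY$ has distinct eigenvalues with probability one.

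With a random right-hand side, the conjugate gradient method for this matrix therefore produces $n$ nonzero conjugate directions almost surely, in $O(n\mathcal T)$ exact operations. Normalizing them and multiplying by $Y$ gives a matrix $X$ for which $Q=CX$ has orthonormal columns. Hence $M=QQ^T$ and $C^\dagger=XQ^T$. Apply Lemma 5.2 with $U=V=Q$, and apply $C^\dagger$ in factored form. The starting point is computed in the same way. □

## 6. Conclusions.

For dense matrices and in exact arithmetic, the best known operation count for least squares extends, up to logarithmic factors, to the whole range $1\le p\le2$ and to linear programs with bounded variables. One choice of weights suffices to halve the bound on the duality gap. The multipliers enter through Lemma 2.1, which supplies the $l_1$ bound on which the search depends.

The result is theoretical. The analysis carries large constants and high powers of $\log m$, and we report no numerical experiments. We have proved only linear convergence, and the numerical stability of the method remains to be studied. Our analysis also leaves open whether $mn$ in (1.2) can be replaced by the number of nonzeros of $A$ when $p=1$.
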